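\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tL}{\widetilde{L}}

\allowdisplaybreaks

\begin{document}

\title{Quantum Symmetric Private Information Retrieval\\ When All Databases Collude Classically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) of one of $K$ long messages from $N$ databases with $X$-secure storage, when \emph{all} databases collude and \emph{all} links are tapped. With classical queries the rate is then $O(1/K)$, even if the answers are quantum. We show that quantum queries remove this obstruction, provided that the databases, with their links, fall into groups of at most $G$ that share no entanglement and exchange only classical messages. Computing power, quantum memory and classical communication are unlimited. For $X+G<N$ and every $K$, we construct one-round schemes with rates approaching $1-\frac{X+G}{N}$, whose error and leakage are exponentially small in the message length. The index is hidden from arbitrarily malicious groups, the other messages are hidden from a user who follows the protocol, and all messages are hidden from groups that intercept the answers. The upload is within a factor of the download that does not depend on $K$. A converse shows that $1-\frac{X+G}{N}$ is the capacity, as $K\to\infty$, of one-round schemes that use no entanglement. In that limit, classical collusion therefore costs no rate. The main tool is a linearly homomorphic locking scheme of rate approaching one, whose security follows from the Bourgain--Demeter decoupling theorem.
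\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ databases while keeping its index secret. The best download rate is $(1+\frac1N+\ldots+\frac1{N^{K-1}})^{-1}$ \cite{c_pir}. It is $1-\frac1N$ for symmetric PIR (SPIR), in which the other messages must stay hidden from the user \cite{c_spir}. Each further adversary lowers the rate. If $T$ databases pool their queries and an eavesdropper taps $E$ links, the SPIR capacity is $1-\frac{\max(T,E)}{N}$ \cite{ws}. If the messages must be kept from any $X$ databases, the $T$-private PIR capacity tends to $1-\frac{X+T}{N}$ as $K\to\infty$ \cite{csa}.

Quantum answers from entangled databases can double such rates \cite{qpir,qtpir,nsumbox}. Aytekin, Nomeir, Vithana and Ulukus \cite{source} treat all three adversaries together with symmetric privacy, and achieve
\begin{align}\label{old}
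R=1-\frac{X+\max(T,E)}{N}, \qquad R_Q=\min\{1,2R\},
\end{align}
with classical and quantum answers, respectively; see \cite{alliance} for extensions. These schemes need some databases to stay out of the coalition and some links to stay untapped. The user cannot check either condition, since a classical query can be copied and forwarded without a trace. It is observed in \cite{source} that no-cloning gives no protection in their scheme, because its encoding is public.

This observation suggests sending the queries as quantum states in a \emph{secret} basis. Some restriction on the adversary is still needed: databases that can pool quantum states act as one database, and then the communication must be linear in the database size \cite{nayak,bb}. Earlier protocols in which the user sends quantum states assume that the databases do not collude \cite{kdw}, assume that a single database follows the protocol \cite{legall,kllr}, or only detect cheating \cite{glm}. The recent single-database protocol of \cite{zc} restricts quantum memory and transmits the whole padded database. We use instead the restriction of quantum data hiding \cite{tdl,ew,hls}, which also underlies the isolated qubits model \cite{liu}. The adversaries may do anything locally and may talk without limit, but only over classical channels. Data hiding alone does not give PIR, because each database must compress its query, together with $K$ messages, into a short answer.

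In this paper, we show that under this restriction all $N$ databases may collude and all $N$ links may be tapped. The term $\max(T,E)$ in the rate $R$ of \eqref{old} is replaced by the number $G$ of databases that can pool \emph{quantum} states. With no quantum links between the adversaries and $X=0$, the rate is $1-\frac1N$. We also prove that, as $K\to\infty$, no one-round scheme without entanglement does better. To our knowledge, this is the first information-theoretic PIR scheme whose rate stays bounded away from zero as $K$ grows while all databases misbehave and collude classically.

The scheme follows the pattern of PIR from additively homomorphic encryption \cite{ko}, with information locking \cite{lock,fhs} in place of a computational assumption. Secret unitaries that commute with the computation are used for homomorphic encryption in \cite{tan}, where they hide part of the plaintext. We need to hide all of it at no loss in rate. Moreover, one key must serve all query symbols, since the databases combine them with coefficients unknown to the user. Our key is a quadratic phase together with a random prime, and we derive the required uncertainty relation from a theorem of Bourgain and Demeter \cite{bd}. The remaining ingredients are credited where they are used.

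\section{Preliminaries}

Logarithms are to base $2$. We write $S(\cdot|\cdot)$ and $S(\cdot\,;\cdot)$ for quantum conditional entropy and mutual information, and $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for trace distance \cite{nc}. The phrase ``within $\epsilon$'' refers to $\Delta$, which is total variation distance for classical variables. Let $\TT=\mathbb{R}/\ZZ$ and $e(x)=\exp(2\pi i x)$. The uniform distribution on a coset of a closed subgroup of $\TT^m$ is the translate of its Haar probability measure. The Euclidean norm is $|\cdot|$, and $M^t$ is the transpose of $M$.

\begin{definition}[$G$-local measurement]
A vector on $N$ quantum systems is \emph{$G$-product} if it is a tensor product across some partition of $[1:N]$ into blocks of size at most $G$. A measurement with finitely many outcomes is \emph{$G$-local} if each of its POVM elements is a nonnegative combination of projectors onto $G$-product vectors.
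\end{definition}

Suppose that unentangled groups hold at most $G$ systems each, apply arbitrary quantum operations, and exchange classical messages for any number of rounds. Their joint output is the outcome of a $G$-local measurement.

\begin{definition}[Chirp states]
For a positive integer $B$, $s\in\TT$ and $y\in\TT^m$, let
\begin{align}
\ket{\psi_B(s,y)}=B^{-m/2}\sum_{p\in[0:B-1]^m}e\big(s|p|^2+y\cdot p\big)\ket{p}.
\end{align}
\end{definition}

This is the tensor product of the $m$ states $\ket{\psi_B(s,y_j)}$. For each $s$, its density matrix averaged over uniform $y$ is maximally mixed.

\begin{definition}[Key]
For an integer $q\ge2$, a \emph{$q$-key} is a pair $(s,\tau)$ of independent random variables, with $s$ uniform on $\TT$ and $\tau$ uniform on the primes in $(q,2q]$. We write $\Gamma_\tau=\{0,\frac1\tau,\ldots,\frac{\tau-1}\tau\}\subset\TT$.
\end{definition}

\section{Problem Formulation}

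The messages $W_1,\ldots,W_K$, $K\ge2$, are independent and uniform on $\{0,1\}^L$. Database $n$ holds a finite classical variable $S_n$, which includes any common randomness. The storage must be $X$-secure, where $0\le X<N$:
\begin{align}\label{xsec}
I(W_{[1:K]};S_{\cx})=0,\qquad |\cx|\le X.
\end{align}
As in \cite{source}, the sharing of storage and the sharing of queries are separate threats. The case $X=0$ allows ordinary replication.

To retrieve $W_\theta$, the user draws a finite classical variable $F$, independently of the messages and the storage, and sends a pure state $\ket{Q_n^{[\theta]}(F)}$ to database $n$. The user keeps $\theta$ and $F$. Since the queries are pure given $F$, no random choice is forgotten. Database $n$ applies a quantum channel that depends on $S_n$ and returns the output system $\ca_n^{[\theta]}$. Thus, there is one round, and no entanglement is shared between any of the parties. The download and the rate are
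\begin{align}
D=\sum_{n=1}^N D_n,\qquad D_n=\log\dim\ca_n,\qquad R=\frac LD .
\end{align}
The upload is defined in the same way from the dimensions of the queries.

Fix $G\ge1$. An \emph{$\epsilon$-scheme} satisfies \eqref{xsec} and, for all $\theta,\theta'\in[1:K]$, the following conditions.
\begin{enumerate}
\item \emph{Correctness.} A measurement of $\ca^{[\theta]}_{[1:N]}$, chosen according to $(\theta,F)$, gives $W_\theta$ with probability at least $1-\epsilon$.
\item \emph{User privacy.} For every $G$-local measurement of all $N$ queries, the outcome distributions for $\theta$ and $\theta'$ are within $\epsilon$.
\item \emph{Symmetric privacy.} The state of $(W_{[1:K]},F,\ca^{[\theta]}_{[1:N]})$ is within $\epsilon$ of a state in which $(W_k)_{k\ne\theta}$ is independent of $(W_\theta,F,\ca^{[\theta]}_{[1:N]})$.
\item \emph{Security against eavesdroppers.} For every $G$-local measurement of all $N$ answers, the joint distribution of $W_{[1:K]}$ and the outcome is within $\epsilon$ of a product distribution.
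\end{enumerate}
The capacity $C(N,K,X,G)$ is the supremum of the rates attained by sequences of $\epsilon$-schemes with $L\to\infty$ and $\epsilon\to0$.

\begin{remark}
Condition 2 covers active attacks. Each group may control up to $G$ databases and both directions of their links, may deviate arbitrarily, and may know all messages and all storage. For each value of this side information, the attack is a $G$-local measurement of the queries. Condition 4 concerns answers to the genuine queries. An adversary who replaces all the queries is simply another user, as the model has no authentication.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:ach}
Let $X+G<N$, $K\ge2$ and $0<R<1-\frac{X+G}{N}$. There is $\gamma=\gamma(N,K,X,G,R)>0$ such that, for infinitely many $L$, there is a $2^{-\gamma L}$-scheme of rate at least $R$. Its upload is at most $10\binom{N-1}{X}$ times its download, and any $G$ of its queries are jointly maximally mixed.
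\end{theorem}

\begin{theorem}\label{thm:cap}
For $X+G\le N$,
\begin{align}\label{bounds}
1-\frac{X+G}{N}\;\le\; C(N,K,X,G)\;\le\;1-\frac{X+G}{N}+\frac{2G}{NK}.
\end{align}
Consequently, for all $0\le X<N$ and $G\ge1$,
\begin{align}\label{asym}
\lim_{K\to\infty}C(N,K,X,G)=\max\Big\{0,\,1-\frac{X+G}{N}\Big\}.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
One bit of an $n$-bit string replicated at two databases can be retrieved in one round with $o(n)$ qubits of total communication and error $o(1)$, so that every $1$-local measurement of the queries distinguishes any two indices with advantage $o(1)$.
\end{corollary}

\begin{remark}
The upper bound in \eqref{bounds} uses only \eqref{xsec}, correctness, and privacy against a single group of $G$ databases. Hence the limit \eqref{asym} would be the same if the groups could not communicate at all, and if conditions 3 and 4 were dropped.
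\end{remark}

\begin{remark}\label{rem:ent}
If the user and the databases may use arbitrary entanglement, Section~\ref{sec:conv} bounds the rate by $2(1-\frac{X+G}{N})+\frac{2G}{NK}$. So entanglement could gain at most a factor of two as $K\to\infty$. Classical queries can be read in full by a $1$-local measurement, so for them this bound applies with $G=N-X$ and gives $\frac{2(N-X)}{NK}$. The gain from quantum queries therefore grows linearly in $K$.
\end{remark}

\begin{remark}
User privacy in Theorem~\ref{thm:ach} tolerates some entanglement between the groups. By expansion in Pauli operators, any state of $k$ qubits is a real combination of product states whose coefficients have absolute sum at most $4^k$. A shared state of $k\le\gamma L/4$ qubits thus raises the leakage to at most $2^{-\gamma L/2}$. Unlimited entanglement would merge the groups by teleportation.
\end{remark}

\section{Achievable Scheme}

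We first restate three known results. We then show that chirp states hide their linear phases, and that linear maps can be applied to these phases without the key. The scheme is assembled from these two facts.

\begin{theorem}[{Bourgain and Demeter \cite[Thm.~2.4]{bd}}]\label{thm:bd}
For every $m\ge1$ and $\delta>0$, there is a constant $c_{m,\delta}$ such that, for all $B\geq1$ and all complex $(a_p)$ with $\sum_p|a_p|^2=1$,
\begin{align}
\int_{\TT}\int_{\TT^m}\Big|\sum_{p\in[0:B-1]^m}a_p\,e(s|p|^2+y\cdot p)\Big|^{2+4/m}dy\,ds\le c_{m,\delta}B^{\delta}.
\end{align}
\end{theorem}

\begin{theorem}[{Hsia, Kitaoka and Kneser \cite{hkk}}]\label{thm:hkk}
For $j\ge2r+3$, there is a constant $\kappa(r,j)$ with the following property. Let $\Phi$ be a positive definite symmetric $r\times r$ integer matrix with $v^t\Phi v\ge\kappa(r,j)$ for all nonzero $v\in\ZZ^r$. If $MM^t=\Phi$ has an $r\times j$ solution $M$ over the $\wp$-adic integers for every prime $\wp$, then it has one over $\ZZ$.
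\end{theorem}

For $L\le\tL$, identify $\{0,1\}^{\tL}$ with the field of size $2^{\tL}$. For $a\ne0$, let $\pi_a(w)$ be the first $L$ bits of $aw$. These maps are linear and onto, and they form a universal hash family.

\begin{theorem}[{Leftover hashing \cite[Lemmas~2.2 and 2.4]{dors}}]\label{thm:lhl}
Let $\tW$ be uniform on $\{0,1\}^{\tL}$ and independent of $Z$, and let $Y$ be any variable taking at most $2^\nu$ values. On average over $a\neq0$, the triple $(\pi_a(\tW),Y,Z)$ is within $2^{(L+\nu-\tL)/2}$ of the triple whose first entry is replaced by an independent uniform string.
\end{theorem}

\subsection{Hiding with Chirp States}

The first lemma is a metric uncertainty relation in the sense of \cite{fhs}. As there, an entropy bound is followed by an extraction step. Here the first step uses $s$, the second uses $\tau$, and both act identically on all $m$ symbols.

\begin{lemma}\label{lem:unc}
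Fix positive integers $m$ and $c$. Let $(s,\tau)$ be a $q$-key, let $B\le q^c$, and let $\ket\phi$ be any unit vector in $(\mathbb{C}^B)^{\otimes m}$. Define
\begin{align}
f_{s,\tau}(y)=\frac{B^m}{\tau^m}\sum_{w\in\Gamma_\tau^m}\big|\langle\phi\ket{\psi_B(s,y+w)}\big|^2 .
\end{align}
Then $\EE_{s,\tau}\|f_{s,\tau}-1\|_{L^1(\TT^m)}=O(q^{-1/(5m)})$, with a constant that depends only on $m$ and $c$.
\end{lemma}

\begin{IEEEproof}
Let $\mu_s(y)=B^m|\langle\phi\ket{\psi_B(s,y)}|^2$. This is a probability density on $\TT^m$ with Fourier support in $(-B,B)^m$. Theorem~\ref{thm:bd} with $\delta=\frac1{2mc}$ gives $\EE_s\int\mu_s^{1+2/m}=O(q^{1/(2m)})$. Write $\mu_s=\mu_s'+\mu_s''$, where $\mu'_s$ equals $\mu_s$ on the set $\{\mu_s\le\sqrt q\}$ and vanishes elsewhere. Then
\begin{align}\label{split}
\|\mu'_s\|_2^2\le\sqrt q,\qquad \EE_s\|\mu''_s\|_1\le q^{-1/m}\,\EE_s\!\int\mu_s^{1+2/m}=O(q^{-1/(2m)}).
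\end{align}

Let $\chi$ be the product of $m$ de la Vall\'ee Poussin kernels, each equal to twice the Fej\'er kernel of order $2B$ minus that of order $B$. Its Fourier coefficients lie in $[0,1]$, equal $1$ on $[-B,B]^m$, and vanish outside $(-2B,2B)^m$. Also, $\|\chi\|_1\le3^m$. Let $\Pi_\tau$ denote averaging over translations by $\Gamma_\tau^m$. It is a contraction of $L^1$, and it keeps exactly the Fourier coefficients indexed by $\tau\ZZ^m$. Since $f_{s,\tau}=\Pi_\tau\mu_s$ and $\mu_s=\chi*\mu_s$,
\begin{align}
f_{s,\tau}-1=\big[\Pi_\tau(\chi*\mu'_s)-\|\mu'_s\|_1\big]+\big[\Pi_\tau(\chi*\mu''_s)-\|\mu''_s\|_1\big].
\end{align}
The second bracket has $L^1$ norm at most $(3^m+1)\|\mu_s''\|_1$.

For the first bracket, note that a nonzero integer of modulus below $2q^c$ has at most $c$ prime factors above $q$. There are $\Omega(q/\log q)$ primes in $(q,2q]$. Hence each nonzero $k\in\ZZ^m\cap(-2B,2B)^m$ lies in $\tau\ZZ^m$ with probability $O(q^{-1}\log q)$. By Parseval's identity and \eqref{split}, for every $s$,
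\begin{align}
\EE_\tau\big\|\Pi_\tau(\chi*\mu'_s)-\|\mu'_s\|_1\big\|_2^2
=\sum_{k\ne0}\Pr[k\in\tau\ZZ^m]\,|\widehat\chi(k)|^2|\widehat{\mu'_s}(k)|^2
=O(q^{-1/2}\log q).
\end{align}
By the Cauchy--Schwarz inequality, $\EE\|f_{s,\tau}-1\|_1=O(q^{-1/4}\sqrt{\log q}+q^{-1/(2m)})$, which proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:hide}
Fix $m,c,N$ and $G$. Let $(s,\tau)$ be a $q$-key and let $B\le q^c$. Let $y=(y_1,\ldots,y_N)$, with $y_n\in\TT^m$, be random and satisfy the following conditionally on $(s,\tau)$:
\begin{enumerate}
\item[(a)] any $G$ of the $y_n$ are jointly uniform;
\item[(b)] the distribution of $y$ is invariant under translation by $\Gamma_\tau^{mN}$.
\end{enumerate}
For a $G$-local measurement, let $P$ be its outcome distribution on the random state $\bigotimes_n\ket{\psi_B(s,y_n)}$, and let $P_0$ be its outcome distribution on the maximally mixed state. Then $\Delta(P,P_0)=O(q^{-1/(5mG)})$, with a constant that depends only on $m,c,N$ and $G$.
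\end{lemma}

\begin{IEEEproof}
Refining a measurement cannot decrease the distance. So we may assume that each outcome $o$ has a POVM element proportional to the projector onto a product $\bigotimes_j\ket{\phi_j}$ of unit vectors, over blocks $\cg_j$ of size at most $G$. Let $f^j_{s,\tau}$ be the function that Lemma~\ref{lem:unc} associates with $\ket{\phi_j}$, in dimension $m|\cg_j|$.

By (b), we may add an independent uniform element of $\Gamma_\tau^{mN}$ to $y$. The average over this element factors across the blocks, so
\begin{align}
P(o)=P_0(o)\,\EE\prod_j f^j_{s,\tau}(y_{\cg_j}).
\end{align}
Nonnegative numbers $f^j$ satisfy $\prod_jf^j\ge\prod_j\min(f^j,1)\ge1-\sum_j|f^j-1|$. By (a), $\EE|f^j_{s,\tau}(y_{\cg_j})-1|=\EE_{s,\tau}\|f^j_{s,\tau}-1\|_1$. Lemma~\ref{lem:unc} therefore gives $P(o)\ge(1-\eta)P_0(o)$ for all $o$, with a common $\eta=O(q^{-1/(5mG)})$. Finally, $\Delta(P,P_0)=\sum_o\max\{0,P_0(o)-P(o)\}\le\eta$.
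\end{IEEEproof}

\subsection{Computing on Chirp States}

The next operation combines phase states by a partial measurement, in the spirit of Kuperberg's sieve \cite{kup}. Orthogonality of the rows of the matrix leaves a quadratic phase that the user can remove without knowing the matrix.

\begin{lemma}\label{lem:eval}
Let $M$ be an $r\times m$ integer matrix with $MM^t=\lambda I$, $\lambda>0$, and let $B,U$ be positive integers. There is a quantum channel, depending only on $(M,B,U)$, that outputs a classical vector $b\in\ZZ^r$ and a register $(\mathbb{C}^U)^{\otimes r}$, and that acts as follows on every $\ket{\psi_B(s,y)}$.
\begin{enumerate}
\item The distribution of $b$ does not depend on $(s,y)$. It is supported on a set that depends only on $(m,r,\lambda,B,U)$ and has at most $(2\sqrt{m\lambda}\,B/U+2\lambda)^r$ elements.
\item The output is within $2m\sqrt{r\lambda}\,U/B$ of the state in which $b$ has this distribution and the register holds $\ket{\psi_U(\lambda s,My+2sb)}$.
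\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $p\in\ZZ^m$, define
\begin{align}
u(p)=\lfloor Mp/\lambda\rfloor\bmod U\in[0:U-1]^r,\qquad p_0(p)=p-M^tu(p),
\end{align}
where the floor and the residue are taken coordinatewise. Adding $M^tu$ to $p$ adds $u$ to $\lfloor Mp/\lambda\rfloor$. Hence the points with a given value of $p_0$ form the \emph{tile} $\{p_0+M^tu:u\in[0:U-1]^r\}$, and $u(p_0+M^tu)=u$ on this tile.

The channel applies the isometry $\ket p\mapsto\ket{p_0(p)}\ket{u(p)}$ and measures $p_0$. It outputs $b=Mp_0$ and the second register. All amplitudes of the input have equal modulus, so the measured tile is that of a uniform point of the box $[0:B-1]^m$, whatever $(s,y)$ is.

For $p$ in the box, $|(Mp)_i|\le\sqrt{m\lambda}\,B$. Also, $b_i=\lambda U\lfloor (Mp)_i/(\lambda U)\rfloor+((Mp)_i\bmod\lambda)$. Counting the values of these two terms proves the first claim.

Two points of a tile are at distance at most $\sqrt{r\lambda}\,U$. So the measured tile lies inside the box, except with probability at most $2m\sqrt{r\lambda}\,U/B$. If it does, every $u$ occurs in the remaining superposition, with phase
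\begin{align}
s|p_0+M^tu|^2+y\cdot(p_0+M^tu)=\big(s|p_0|^2+y\cdot p_0\big)+\lambda s|u|^2+(My+2sb)\cdot u .
\end{align}
The first term is a global phase, which proves the second claim.
\end{IEEEproof}

The data need not have orthogonal rows, so we append dummy columns.

\begin{lemma}\label{lem:pad}
Fix $r$ and let $q$ be sufficiently large. Every $r\times r$ matrix $M'$ with entries in $[0:q-1]$ extends to an $r\times10r$ integer matrix $M=[M'\;M'']$ with $MM^t=2r^2q^2I$.
\end{lemma}

\begin{IEEEproof}
The matrix $\Phi=2r^2q^2I-M'M'^t$ has all its eigenvalues at least $r^2q^2$. Write $\Phi=J+J^t+\Phi_0$, with $J$ strictly upper triangular and $\Phi_0$ diagonal. Then
\begin{align}
\Phi=(I+J)(I+J)^t+(\Phi_0-I)-JJ^t .
\end{align}
The first term is the Gram matrix of the rows of an integer matrix with $r$ columns. By the four-square theorem, the same holds for the second term with $4r$ columns. For a prime $\wp$, every $\wp^k-1$ is a sum of four squares, so by compactness $-1$ is a sum of four squares of $\wp$-adic integers. This represents the third term $\wp$-adically with $4r$ columns. Theorem~\ref{thm:hkk} with $j=9r$ now gives $M''$.
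\end{IEEEproof}

\subsection{The Retrieval Scheme}

Let $\ell=N-X-G$ and fix an integer $d>6N/\ell$. For a large integer $h$, set
\begin{align}
&q=2^h,\qquad r=K\ell d,\qquad m=10r\tbinom{N-1}{X},\qquad \lambda=2r^2q^2\tbinom{N-1}{X},\nonumber\\
&U=q^{d+3},\qquad B=q^{d+5},\qquad \tL=r\ell dh,\qquad L=\tL-6rNh .\label{params}
\end{align}
From now on $h\to\infty$, and implied constants may depend on $N,K,X,G$ and $d$. In particular, $r$ and $m$ stay fixed.

Let $g_n=(1,n,\ldots,n^{\ell-1})$, a row vector. Given a set $\mathcal N$ of at least $\ell+G$ databases and a matrix $\Xi\in\TT^{j\times\ell}$, a \emph{sharing of $\Xi$ over $\mathcal N$} is a uniform solution $(x_n)_{n\in\mathcal N}$, $x_n\in\TT^j$, of
\begin{align}
\sum_{n\in\mathcal N}x_ng_n=\Xi .
\end{align}
Any $\ell$ of the $g_n$ form a nonsingular integer matrix, which maps $\TT^\ell$ onto itself. So any values of $G$ shares extend to a solution. The solutions form a coset of a closed subgroup, and hence any $G$ shares are jointly uniform.

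\emph{Storage.} A public value $a\ne0$ is fixed in Section~\ref{sec:priv}. For each $k$, draw $\tW_k$ uniformly from $\pi_a^{-1}(W_k)$, and regard it as an $r\times\ell$ matrix over $\ZZ/q^d\ZZ$. Using replicated secret sharing \cite{isn}, split it uniformly at random as
\begin{align}
\tW_k=\sum_{\cx\subset[1:N],\,|\cx|=X}V_k^{\cx}\pmod{q^d}.
\end{align}
Let $V^\cx=(V^\cx_k)_k$, and let $V$ denote all the pieces. Independently, let $(z_n)$ be a sharing of $0\in\TT^{r\times\ell}$ over $[1:N]$. Database $n$ stores $z_n$ and every $V^\cx$ with $n\notin\cx$. The databases in $\cx$ all lack $V^\cx$, so \eqref{xsec} holds.

For each $\cx$, form the $r\times r$ matrix whose columns are indexed by $(k,i,j)\in[1:K]\times[1:\ell]\times[0:d-1]$. Column $(k,i,j)$ holds the base-$q$ digits of weight $q^j$ of the $i$th column of $V_k^\cx$. Extend this matrix to $M^\cx$ by Lemma~\ref{lem:pad}, using a fixed rule so that all holders of $V^\cx$ agree. Let $M_n$ be the horizontal concatenation of the $M^\cx$ with $n\notin\cx$. It has size $r\times m$, and $M_nM_n^t=\lambda I$.

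\emph{Queries.} Let $\Xi^{[\theta]}\in\TT^{10r\times\ell}$ have the entry $q^{j-d}$ in row $(\theta,i,j)$ and column $i$, for all $i$ and $j$. Its other entries, including the last $9r$ rows, are zero. Then $M^\cx\Xi^{[\theta]}=q^{-d}V_\theta^\cx$.

For each $\cx$, the user draws an independent sharing $(x_n^\cx)$ of $\Xi^{[\theta]}$ over the $\ell+G$ databases outside $\cx$. Let $x_n\in\TT^m$ be the concatenation of the $x_n^\cx$ with $n\notin\cx$. In $\TT^{r\times\ell}$,
\begin{align}\label{ident}
\sum_{n=1}^NM_nx_ng_n=\sum_\cx M^\cx\,\Xi^{[\theta]}=q^{-d}\,\tW_\theta .
\end{align}
The user also draws an independent $q$-key $(s,\tau)$. For each $n$, the user independently picks $y_n$ uniformly among the $\tau^m$ solutions of $\tau y_n=x_n$, and sends
\begin{align}
\ket{Q_n^{[\theta]}(F)}=\ket{\psi_B(s,y_n)},\qquad F=(s,\tau,y_1,\ldots,y_N).
\end{align}

\emph{Answers.} Database $n$ applies the channel of Lemma~\ref{lem:eval} with $M=M_n$, obtaining $b_n$ and a register. It applies $\ket u\mapsto e(z_n\cdot u)\ket u$ to the register and returns both. Since $\lambda=O(q^2)$, for every value of $F$ and of the storage the answers are within $O(1/q)$ of the \emph{ideal answers}
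\begin{align}\label{ideal}
\ket{b_n}\otimes\ket{\psi_U(\lambda s,\alpha_n+2sb_n)},\qquad \alpha_n=M_ny_n+z_n .
\end{align}
We work with the ideal answers below, at a cost of $O(1/q)$ in each condition. With $b=(b_n)$ and $z=(z_n)$, Lemma~\ref{lem:eval} shows that $(V,b)$, $F$ and $z$ are mutually independent.

\emph{Rate.} Each $b_n$ takes $O(q^{3r})$ values, so it fits in a register of dimension $q^{4r}$. Thus $D=Nr(d+7)h$, and
\begin{align}\label{rate}
\frac LD=\frac{\ell d-6N}{N(d+7)},
\end{align}
which tends to $1-\frac{X+G}{N}$ as $d\to\infty$. The upload is $Nm(d+5)h\le10\binom{N-1}{X}D$.

\subsection{Correctness, Privacy and Security}\label{sec:priv}

\emph{Correctness.} The user knows $s$, $\lambda$ and $b_n$, and so can turn the $n$th register into $\ket{\psi_U(0,\alpha_n)}$ by a diagonal unitary. Each coordinate is then measured in the Fourier basis. An outcome $j/U$ at distance $\delta$ in $\TT$ from the true phase has probability at most $(2U\delta)^{-2}$. Hence, except with probability $O(1/q)$, the user obtains estimates $\hat\alpha_n$ with every coordinate accurate to $q/U$.

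Let $\Sigma=\sum_n\alpha_ng_n$. Since $\sum_nz_ng_n=0$, equation \eqref{ident} gives
\begin{align}\label{sigma}
\Sigma=\sum_nM_ny_ng_n,\qquad \tau\Sigma=q^{-d}\,\tW_\theta .
\end{align}
Each entry of $\tau\sum_n\hat\alpha_ng_n$ is at distance at most $2q\cdot N^\ell\cdot q/U<\frac12q^{-d}$ from the corresponding entry of $\tau\Sigma$. Rounding gives $\tW_\theta$, and then $W_\theta=\pi_a(\tW_\theta)$. This holds for every value of the messages.

\emph{User privacy.} Any $G$ of the $x_n$ are jointly uniform and independent of the key. So $y$ satisfies condition (a) of Lemma~\ref{lem:hide}, and any $G$ queries are jointly maximally mixed. Condition (b) holds by the choice of the $y_n$. For every $\theta$, the outcome of a $G$-local measurement is therefore within $O(q^{-1/(5mG)})$ of the same distribution $P_0$.

\emph{Choice of $a$.} The user sees $b$ and $\Sigma$, which carry a little information beyond $\tW_\theta$. We remove it by privacy amplification, as in \cite{mw}. By \eqref{sigma}, $\Sigma$ is determined by $\tau$, $\tW_\theta$ and an index in $[1:\tau^{r\ell}]$. Let $Y$ consist of this index and $b$. Since $\ell<N$, for large $q$ the number of values of $Y$ is at most $(2q)^{r\ell}q^{4rN}\le q^{5rN}$.

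For every $a$, the $\tW_k$ are independent and uniform. So the joint distribution of $(\tW_{[1:K]},F,Y)$ does not depend on $a$. For each pair $(\theta,k)$, apply Theorem~\ref{thm:lhl} to $\tW_k$ with $Z=(F,(\tW_{k'})_{k'\ne k})$. The average distance is at most $q^{-rN/2}\le1/q$. Fix an $a$ for which these $K^2$ distances sum to at most $K^2/q$. Replacing the messages by independent uniform strings one at a time shows that, for every $\theta$ and up to distance $K^2/q$,
\begin{align}
&(W_k)_{k\ne\theta}\ \text{is independent of}\ (F,Y,\tW_\theta),\label{ind1}\\
&W_{[1:K]}\ \text{is independent of}\ Y.\label{ind2}
\end{align}

\emph{Symmetric privacy.} Condition on $(F,V,b)$. The mask $z$ makes $(\alpha_n)$ a uniform solution of $\sum_n\alpha_ng_n=\Sigma$. Hence the conditional state of the ideal answers depends only on $(s,b,\Sigma)$, which is a function of $(F,Y,\tW_\theta)$. The user's whole view, including $W_\theta$, can thus be prepared from $(F,Y,\tW_\theta)$. By \eqref{ind1}, condition 3 holds with $\epsilon=O(1/q)$.

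\emph{Security against eavesdroppers.} Condition on $(V,b)$, which does not change the distribution of $(F,z)$. The registers in \eqref{ideal} are chirp states with quadratic coefficient $\lambda s$ and linear coefficients $y'_n=M_ny_n+z_n+2sb_n$. The pair $(\lambda s,\tau)$ is again a $q$-key.

Given $(s,\tau)$, any $G$ of the $y'_n$ are jointly uniform because of $z$. For large $q$, the prime $\tau$ does not divide $\lambda$, so
\begin{align}
M_n\Gamma_\tau^m\supseteq M_nM_n^t\Gamma_\tau^r=\lambda\Gamma_\tau^r=\Gamma_\tau^r .
\end{align}
The invariance of $y$ under $\Gamma_\tau^{mN}$ therefore makes $y'$ invariant under $\Gamma_\tau^{rN}$. Both properties are preserved by mixing, so they also hold given $(\lambda s,\tau)$.

For fixed $b$, a $G$-local measurement of the answers is a $G$-local measurement of the registers. By Lemma~\ref{lem:hide}, its outcome is within $O(q^{-1/(5rG)})$ of a distribution that depends only on $b$. Together with \eqref{ind2}, this gives condition 4.

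\emph{Finite precision.} To make $F$ and $S_n$ finite, round $s$, $y$ and $z$ to multiples of $1/(qB^2)$. Every phase used in the queries, the answers and the decoder changes by $O(1/q)$. The rounded $F$ is a function of the exact one, and \eqref{xsec} is unaffected. So each condition changes by $O(1/q)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Choose $d$ so that \eqref{rate} is at least $R$. For all large $h$, the four conditions hold with $\epsilon=O(2^{-h/(5mG)})$. By \eqref{params}, $L$ is a fixed multiple of $h$, so $\epsilon\le2^{-\gamma L}$ for some $\gamma>0$ and all large $h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Take $N=2$, $X=0$, $G=1$ and $d=24$. Then $r=24K$, $L=12rh$, and the upload and download total $642rh<54L$ qubits. Cut the string into $K$ blocks, pad each to length $L\le n/K+12r$, and retrieve the block that contains the desired bit. For fixed $K$ and all large $n$, the communication is at most $55n/K$, while the error and the leakage are at most $1/K$ for every string. Now let $K$ tend to infinity sufficiently slowly with $n$.
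\end{IEEEproof}

\section{Converse}\label{sec:conv}

We prove the upper bound in Theorem~\ref{thm:cap}. The argument combines the conditioning on $S_\cx$ from \cite{csa} with the purification argument of \cite{nayak,bb}.

Consider an $\epsilon$-scheme. Partition $[1:N]$ into sets $\cx$, $\cg$ and $\cR$ of sizes $X$, $G$ and $N-X-G$, and write $D_\cg=\sum_{n\in\cg}D_n$ and $D_\cR=\sum_{n\in\cR}D_n$. Given $(W_{[1:K]},S_{[1:N]},F)$, the answers are in a product state. Since conditioning does not increase entropy, $S(\ca^{[\theta]}_\cR|W_\theta,F,\ca^{[\theta]}_{\cx\cup\cg})\ge0$. Fano's inequality and the chain rule then give
\begin{align}\label{c1}
(1-\epsilon)L-1\le S(W_\theta;F,\ca^{[\theta]}_{[1:N]})\le S(W_\theta;F,\ca^{[\theta]}_{\cx\cup\cg})+D_\cR .
\end{align}

Purify the queries to $\cg$ with a reference system $\mathcal P$:
\begin{align}
\ket{\Psi_\theta}=\sum_f\sqrt{\Pr[F=f\,|\,\theta]}\;\ket f_{\mathcal P}\otimes\bigotimes_{n\in\cg}\ket{Q^{[\theta]}_n(f)} .
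\end{align}
Let $\sigma_\theta$ be the state of $(W_{[1:K]},S_\cx,\mathcal P,\ca_\cg)$ after the databases in $\cg$ answer $\ket{\Psi_\theta}$. Measuring $\mathcal P$ gives $F$, and $\ca^{[\theta]}_\cx$ can be prepared from $F$ and $S_\cx$. By data processing,
\begin{align}\label{c2}
S(W_\theta;F,\ca^{[\theta]}_{\cx\cup\cg})\le S(W_\theta;S_\cx,\mathcal P,\ca_\cg)_{\sigma_\theta}.
\end{align}

Every measurement of the queries to $\cg$ alone is $G$-local. So the states of these queries for the indices $\theta$ and $1$ are within $\epsilon$. By Uhlmann's theorem, a unitary on $\mathcal P$ brings $\ket{\Psi_\theta}$ within $\sqrt{2\epsilon}$ of $\ket{\Psi_1}$, and hence brings $\sigma_\theta$ within $\sqrt{2\epsilon}$ of $\sigma_1$. For two states within $\delta$, the conditional entropies of an $L$-bit system differ by at most $2\delta L+2$, whatever the dimension of the conditioning system \cite{winter}. Therefore,
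\begin{align}\label{c3}
S(W_\theta;S_\cx,\mathcal P,\ca_\cg)_{\sigma_\theta}\le S(W_\theta;S_\cx,\mathcal P,\ca_\cg)_{\sigma_1}+2\sqrt{2\epsilon}\,L+2 .
\end{align}

The messages are independent of each other and, by \eqref{xsec}, of $(S_\cx,\mathcal P)$. Hence
\begin{align}\label{c4}
\sum_{\theta=1}^KS(W_\theta;S_\cx,\mathcal P,\ca_\cg)_{\sigma_1}\le S(W_{[1:K]};S_\cx,\mathcal P,\ca_\cg)_{\sigma_1}=S(W_{[1:K]};\ca_\cg|S_\cx,\mathcal P)_{\sigma_1}\le2D_\cg .
\end{align}
Averaging \eqref{c1}--\eqref{c3} over $\theta$ and using \eqref{c4}, we obtain
\begin{align}
\big(1-\epsilon-2\sqrt{2\epsilon}\big)L-3\le D_\cR+\frac{2}{K}D_\cg .
\end{align}
The average of the right side over all partitions is $\big(1-\frac{X+G}N+\frac{2G}{NK}\big)D$. Letting $L\to\infty$ and $\epsilon\to0$ gives the upper bound in \eqref{bounds}. The lower bound is Theorem~\ref{thm:ach}, and is trivial when $X+G=N$. If $X+G>N$, a scheme for $G$ is also a scheme for $N-X$, so the limit in \eqref{asym} is zero. This proves Theorem~\ref{thm:cap}.

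For Remark~\ref{rem:ent}, let the queries be entangled with each other and with the user's memory, and let the parties also share a fixed entangled state. Let $\mathcal P$ purify all quantum systems held by $\cg$ before it answers. The user's memory and the quantum inputs of $\cx$ can be obtained from $\mathcal P$, so \eqref{c2}--\eqref{c4} hold with the user's memory in place of $F$. In \eqref{c1}, the general bound $2D_\cR$ on a conditional mutual information replaces $D_\cR$. This gives the stated rate.

\section{Conclusions}

We studied SPIR with secure storage when every database colludes and every link is tapped, while quantum states can be pooled only within groups of $G$ databases. With quantum queries and no entanglement, the one-round capacity tends to $\max\{0,1-\frac{X+G}{N}\}$ as $K\to\infty$. In this limit, classical communication among the adversaries has no effect on the capacity.

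Three questions remain. The bounds \eqref{bounds} leave a gap of $\frac{2G}{NK}$ for finite $K$. We do not know whether the superdense coding gain in \eqref{old} can be combined with privacy against all $N$ databases. Finally, our message length must be large in terms of $K$, through the constants in Theorems~\ref{thm:bd} and \ref{thm:hkk}. We have not estimated these constants, so Corollary~\ref{cor} gives no explicit saving over linear communication.

\end{document}
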